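# Structured Chebyshev Predictors: Minimax Tagging from Tree Marginals Is Approximable Offline and PSPACE-Hard Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a tagger must be built from summary statistics alone, such as counts of adjacent tags and of word–tag pairs. The usual solution fits a hidden Markov model and relies on its independence assumptions. Eban, Mezuman and Globerson (2014) asked for a discriminative alternative: a structured predictor that minimizes the worst case loss over all distributions with the given statistics. We answer this question for the weighted Hamming loss. On graphs of bounded treewidth, and for every fixed $\epsilon$, a randomized predictor within a factor $1+\epsilon$ of minimax can be learned and evaluated in polynomial time, for any number of tags. The exponent is $O(1/\epsilon)$ on chains and $O(1/\epsilon^2)$ on trees, and the latter is optimal under randomized Gap-ETH.

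The picture changes if each tag must be predicted before later observations arrive. For a hidden chain with polynomially many states, position-dependent marginals and binary tags, it is PSPACE-hard to decide whether the minimax risk is at most an arbitrarily small constant or equal to $1/2$.

## 1. Introduction

Annotated data is often released only in aggregate. A corpus may be available as tables that record how often one tag follows another, and how often each word receives each tag. These tables suffice to fit a hidden Markov model (HMM). However, the HMM is only one of many distributions that agree with them, and its predictions can be poor under the others.

Eban et al. (2014) proposed to learn from such tables by minimizing the worst case error over all distributions that agree with them. Their Discrete Chebyshev Classifier (DCC) approximates this objective within a factor of 2, for a single label and tree structured statistics. They left open how to handle structured outputs, with tagging as their example, and whether the randomized minimax rule can be computed efficiently.

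Treating a whole tag sequence as one label makes their program exponentially large. Later work on adversarial structured prediction avoids exponential programs by fixing the inputs to a training sample (Fathony et al., 2018). With only statistics there is no such sample. The adversary chooses both the inputs and the posterior distribution over labelings at each input.

Our approach is to replace each posterior by $m$ labelings of the same input, which we call replicas. This turns the adversary's problem into MAP inference on the original graph, with larger variables. The resulting linear programs form a hierarchy whose second level is the hinge program of Eban et al. We show that the hierarchy converges to the minimax Hamming risk, at a rate that depends on neither the length of the output nor the number of tags. Its dual solutions yield predictors with the same guarantee.

Our results concern randomized predictors and the weighted Hamming loss. Below, $N$ is the input length.

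- **An approximation scheme.** For bounded treewidth, a $(1+\epsilon)$-minimax predictor is computable in time $N^{O(1/\epsilon^2)}$. When the labels form a chain, $N^{O(1/\epsilon)}$ suffices (Theorem 3.3).
- **A matching lower bound for trees.** Under randomized Gap-ETH, an exponent of order $1/\epsilon^2$ is necessary, already on stars with a hidden center (Theorem 4.1).
- **Hardness of online prediction.** In a known HMM, filtering is the forward half of smoothing. In the minimax setting, with position-dependent marginals and a growing number of states, smoothing has an approximation scheme while the risk of filtering is PSPACE-hard to approximate within any constant factor (Theorem 5.1).

Section 6 extends the positive results to two kinds of statistics on graphs of large treewidth.

## 2. The Structured DCC Problem

Let $\mathbf x$ be a vector of discrete features and $\mathbf y=(y_1,\dots,y_T)$ a vector of labels. Each variable has at most $k$ values, which are listed in the input. Given rational weights $\omega_t\ge0$ that sum to one, the loss of a prediction $\hat{\mathbf y}$ is $\sum_t\omega_t\mathcal I[\hat y_t\ne y_t]$. A label of weight zero acts as a hidden variable.

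A randomized predictor $f$ assigns to each $\mathbf x$ a distribution $f_t(\cdot|\mathbf x)$ for every label. Its loss is

$$\ell(f,\mathbf x,\mathbf y)=1-\sum_t\omega_tf_t(y_t|\mathbf x).$$

### 2.1. The Minimax Problem

We are given statistics $\phi_i(\mathbf x,\mathbf y)$, each a sum of explicitly tabulated rational functions of a few variables, and rational bounds $\mu_i$. They define the set

$$\mathcal P(\mu)=\{p:\ \mathbb E_p[\phi_i]\le\mu_i\ \ \forall i\},$$

which we assume is nonempty. This form covers exact marginals, counts pooled over positions, confidence intervals and statistics of unlabeled data.

The *graph* of an instance joins two variables if they share a table. Until Section 6, we assume that a tree decomposition of width $\tau$ is given. We say that *the labels form a chain* if the labels of each table are contained in some pair $\{y_t,y_{t+1}\}$. The tagging example has this property, with $\tau=1$.

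The worst case error and the minimax risk are

$$\mathrm{WCE}(f,\mu)=\max_{p\in\mathcal P(\mu)}\mathbb E_p[\ell(f,\mathbf x,\mathbf y)],\qquad \mathcal{DCC}(\mu)=\min_f\mathrm{WCE}(f,\mu).$$

The minimum is over all randomized predictors, with no parametric or computational restriction.

### 2.2. The Replica Program and Its Dual

For a distribution $\beta$ over labelings, with node marginals $\beta_t$, the smallest possible expected loss is

$$H(\beta)=\sum_t\omega_t\big(1-\max_a\beta_t(a)\big).$$

Write $H(\mathbf y^{1:m})$ for the value of $H$ on the empirical distribution of labelings $\mathbf y^1,\dots,\mathbf y^m$. The replica program optimizes over distributions $q$ on tuples $(\mathbf x,\mathbf y^1,\dots,\mathbf y^m)$:

$$\mathcal{DCC}_m(\mu)=\max_q\ \mathbb E_q[H(\mathbf y^{1:m})]\quad\text{s.t.}\quad\mathbb E_q\Big[\frac1m\sum_r\phi_i(\mathbf x,\mathbf y^r)\Big]\le\mu_i\ \ \forall i.\tag{1}$$

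It is feasible, since all replicas may be equal.

**Lemma 2.1.** $\mathcal{DCC}_m(\mu)\le\mathcal{DCC}(\mu)$.

*Proof.* Draw a tuple from a feasible $q$, and an independent uniform index $r$. The law of $(\mathbf x,\mathbf y^r)$ is in $\mathcal P(\mu)$. Conditioned on the tuple, every predictor has expected loss at least $H(\mathbf y^{1:m})$. □

The dual of Eq. (1) has variables $\nu_0\in\mathbb R$ and $\nu_i\ge0$. Put $\nu(\mathbf x,\mathbf y)=\nu_0+\sum_i\nu_i\phi_i(\mathbf x,\mathbf y)$ and $\nu\cdot\mu=\nu_0+\sum_i\nu_i\mu_i$. Then

$$\mathcal{DCC}_m(\mu)=\min_\nu\ \nu\cdot\mu\quad\text{s.t.}\quad\frac1m\sum_r\nu(\mathbf x,\mathbf y^r)\ge H(\mathbf y^{1:m})\ \ \forall\,\mathbf x,\mathbf y^{1:m}.\tag{2}$$

For one label and $m=2$, the constraint reads $\nu(\mathbf x,y)+\nu(\mathbf x,z)\ge\mathcal I[y\ne z]$. Up to scaling, this is the constraint in Theorem 2.1 of Eban et al. (2014).

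### 2.3. From the Dual to a Predictor

We say that $m$ replicas *round with factor* $\rho>0$ if for every $\beta$ there is a random tuple $\mathbf y^{1:m}$ such that

$$\mathbb E\Big[\frac1m\sum_r\phi_i(\mathbf x,\mathbf y^r)\Big]\le\mathbb E_\beta[\phi_i(\mathbf x,\mathbf y)]\ \ \forall i,\mathbf x,\qquad\mathbb E[H(\mathbf y^{1:m})]\ge\rho H(\beta).\tag{3}$$

**Theorem 2.2.** *Suppose $m$ replicas round with factor $\rho$, and let $\nu$ solve Eq. (2). For every $\mathbf x$ there are distributions $f_t(\cdot|\mathbf x)$ satisfying*

$$\ell(f,\mathbf x,\mathbf y)\le\nu(\mathbf x,\mathbf y)/\rho\quad\forall\,\mathbf y.\tag{4}$$

*Any such predictor satisfies*

$$\mathcal{DCC}_m(\mu)\le\mathcal{DCC}(\mu)\le\mathrm{WCE}(f,\mu)\le\mathcal{DCC}_m(\mu)/\rho.$$

*Proof.* Fix $\mathbf x$. Averaging the constraint of Eq. (2) over the tuple in Eq. (3) gives $\mathbb E_\beta[\nu(\mathbf x,\mathbf y)]\ge\rho H(\beta)$ for every $\beta$. By the minimax theorem,

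$$\min_{f(\cdot|\mathbf x)}\max_{\mathbf y}\Big[\ell(f,\mathbf x,\mathbf y)-\frac{\nu(\mathbf x,\mathbf y)}\rho\Big]=\max_\beta\Big[H(\beta)-\frac{\mathbb E_\beta[\nu(\mathbf x,\mathbf y)]}\rho\Big]\le0.$$

This proves Eq. (4). Every $p\in\mathcal P(\mu)$ has $\mathbb E_p[\nu]\le\nu\cdot\mu$, which gives the upper bound on WCE. The lower bound is Lemma 2.1. □

### 2.4. Efficient Optimization

**Theorem 2.3.** *Eq. (2) can be solved in time $\mathrm{poly}(N,m)\,k^{(\tau+1)m}$. Given its solution and a rational rounding factor $\rho$, Eq. (4) can be solved for any $\mathbf x$ in time $k^{\tau+1}$ times a polynomial in the length of these data.*

*Proof.* A rational linear program can be solved exactly with polynomially many calls to a separation oracle, however many constraints it has (Grötschel et al., 1988).

For Eq. (2), the oracle must minimize $\frac1m\sum_r\nu(\mathbf x,\mathbf y^r)-H(\mathbf y^{1:m})$. Regard $(y_t^1,\dots,y_t^m)$ as one variable with at most $k^m$ values. The first term decomposes over the original tables, and the second is a sum of functions of single variables. The junction tree algorithm therefore finds the minimum on the original tree decomposition.

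Eq. (4) is a linear system in at most $Tk$ unknowns. Its separation problem is MAP inference in $\mathbf y$, with $\mathbf x$ fixed. □

All junction tree messages for Eq. (2) are invariant under permuting the replicas. It is therefore enough to enumerate, in each bag, the features and the histogram of the replicas' label configurations. There are at most $(m+1)^{k^{\tau+1}}$ histograms, so for fixed $k$ and $\tau$ the time is also polynomial in $m$.

## 3. A $(1+\epsilon)$-Approximation

It remains to construct the rounding. Independent samples work on any graph.

**Lemma 3.1.** *For $m>9$, $m$ replicas round with factor $1-3/\sqrt m$.*

*Proof.* Draw the replicas independently from $\beta$, so that the first part of Eq. (3) is an equality. Fix $t$, let $\hat\beta_t$ be the empirical marginal, and put $b=\max_a\beta_t(a)$. We must show that $\mathbb E[\max_a\hat\beta_t(a)]-b\le3(1-b)/\sqrt m$.

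If $b\le3/4$, the left side is at most

$$\mathbb E\|\hat\beta_t-\beta_t\|_2\le\sqrt{(1-b^2)/m}\le(1-b)\sqrt{7/m}.$$

If $b>3/4$, let $\hat b$ be the empirical frequency of the most likely label. Then $\max_a\hat\beta_t(a)\le\hat b+(1-2\hat b)_+$. Also,

$$1-2\hat b=2(b-\hat b)-(2b-1)\le\frac{(b-\hat b)^2}{2b-1}.$$

Taking expectations bounds the excess by $\frac{b(1-b)}{m(2b-1)}\le2(1-b)/m$. □

On a chain, dependent replicas do better.

**Lemma 3.2.** *If the labels form a chain and $m\ge2$, then $m$ replicas round with factor $1-1/m$.*

*Proof.* The numbers $m\beta_t(a)$ and $m\beta_{t,t+1}(a,a')$ are a flow of value $m$ through the trellis, once each node is split into an arc. Restrict every arc to lie between the floor and the ceiling of its flow. The flows of value $m$ that obey these bounds form an integral polytope. Our flow is thus the mean of a random integral flow that obeys them. Decompose that flow into $m$ paths, and use these as the replicas. The first part of Eq. (3) holds with equality.

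Fix $t$, and let $n(a)$ count the replicas with label $a$. Put $b=\max_a\beta_t(a)$, and write $mb=j+g$ with $j$ an integer and $0\le g<1$. Suppose $s$ labels have $\lfloor m\beta_t(a)\rfloor=j$, and let $G\in[g,sg]$ be the sum of their fractional parts. Only these labels can have a count above $j$, so

$$\mathbb E[\max_an(a)]\le j+\min(1,G).$$

We claim that $\min(1,G)-g\le1-b$. This is immediate if $G=0$. Otherwise $m\ge sj+G$ and $G\le sg$ give

$$b\le\frac{j+g}{sj+G}\le\frac gG.$$

The claim follows because $\min(1,G)-g\le1-g/G$ both when $G\ge1$ and when $g\le G<1$.

Hence $\mathbb E[\max_an(a)]\le mb+1-b$, or equivalently $\mathbb E[1-\max_an(a)/m]\ge(1-1/m)(1-b)$. □

Combining these lemmas with Theorems 2.2 and 2.3 gives our main positive result.

**Theorem 3.3.** *For rational $0<\epsilon\le1$ and instances of treewidth $\tau$, one can learn and evaluate a randomized predictor with*

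$$\mathrm{WCE}(f,\mu)\le(1+\epsilon)\,\mathcal{DCC}(\mu)$$

*in time $\mathrm{poly}(N,m)\,k^{(\tau+1)m}$, where $m=\lceil6/\epsilon\rceil^2$. If the labels form a chain, $m=\lceil1/\epsilon\rceil+1$ suffices. For fixed $k$ and $\tau$, the time is polynomial in $N$ and $1/\epsilon$.*

The algorithm also returns $\mathcal{DCC}_m(\mu)$, which certifies the guarantee.

## 4. The Exponent on Trees

The weaker rate in Lemma 3.1 reflects a real computational difference between trees and chains. We use randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It states that, for some $c_0,\gamma_0>0$, no randomized algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma_0M$ clauses.

Consider a randomized algorithm that receives an instance and a point $\mathbf x$, and outputs a prediction. Call it *$\epsilon$-optimal* if the induced predictor always has $\mathrm{WCE}\le\mathcal{DCC}+\epsilon$. It need not report its risk or have any particular form.

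**Theorem 4.1.** *Under randomized Gap-ETH there is $\kappa>0$ such that, for every sufficiently small $\epsilon$, no $\epsilon$-optimal algorithm runs in time $O(N^{\kappa/\epsilon^2})$. This holds for exact marginals on stars with a hidden center and binary leaves.*

### 4.1. Making a Predictor Reveal the Risk

A predictor could be nearly optimal without revealing the minimax risk. The following device prevents this. We use it again in Section 5.

Let $\mathcal Q$ be a set of laws of $(\mathbf x,h)$, where $h$ is hidden, and let $g_t(h)\in\{\pm1\}$. The *signed instance* has an additional hidden sign $\sigma$, with $\mathbb P[\sigma=1]=2/3$. Its scored labels are $\sigma g_t(h)$. Given each value of $\sigma$, the pair $(\mathbf x,h)$ may have any law in $\mathcal Q$. For a predictor with mean outputs $\bar f_t(\mathbf x)\in[-1,1]$, define the score

$$S_f=\sum_t\omega_t\bar f_t(\mathbf x)g_t(h).$$

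**Lemma 4.2.** *Let $\mathcal F$ be a class of predictors that contains coin flipping. Suppose $f\in\mathcal F$ has worst case error within $\epsilon$ of the best in $\mathcal F$ on the signed instance. Let $q_0\in\mathcal Q$.*

*(a) If some $q_*\in\mathcal Q$ gives every member of $\mathcal F$ mean score zero, then $\mathbb E_{q_0}[S_f]\le6\epsilon$.*

*(b) If some $f'\in\mathcal F$ has $S_{f'}\in[\alpha,\alpha+\eta]$ almost surely under every law in $\mathcal Q$, then $\mathbb E_{q_0}[S_f]\ge\alpha-\eta-6\epsilon$.*

*Proof.* Under conditional laws $(q_+,q_-)$, the risk of $f$ is

$$\tfrac12-\tfrac13\mathbb E_{q_+}[S_f]+\tfrac16\mathbb E_{q_-}[S_f].$$

For (a), this is at most $\frac12+\epsilon$, and we substitute $(q_*,q_0)$. For (b), comparison with $f'$ shows that it is at most $\frac12-\frac{\alpha-\eta}6+\epsilon$, and we substitute $(q_0,q_0)$. □

### 4.2. Hiding an Assignment from the Marginals

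We must write down marginals without knowing a satisfying assignment. To do so we use secret sharing, in the manner of Ishai et al. (2007).

Work over $\mathbb F_2$. Replace each variable $w_i$ of a 3-CNF formula by five *shares*, with $w_i=s_{i1}+\dots+s_{i5}$. Call the ten 3-element subsets of $\{1,\dots,5\}$ *parties*. The indicator that a clause $c$ is violated is a polynomial of degree at most three in the shares. We can therefore write it as $\sum_\pi c_\pi(s)$, where $c_\pi$ uses only shares whose second index is in the party $\pi$.

For each clause and each unordered pair of parties, add an *edge bit* $e_{c,\pi\pi'}$. The test $(c,\pi)$ requires

$$c_\pi(s)=\sum_{\pi'\ne\pi}e_{c,\pi\pi'}.$$

It reads at most nine shares and nine edge bits. If all ten tests of a clause pass, adding them shows that the decoded assignment satisfies the clause.

Let $\mathbf x$ consist of all shares and edge bits. Let $m\le M$ be a multiple of ten, and split the clauses into $m/10$ blocks of size at most $20M/m$. A *group* consists of the tests of one party on one block. There are $m$ groups. Let $B_j$ be the set of bits read by group $j$.

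**Lemma 4.3.** *If the formula is satisfiable, there is a law on $\mathbf x$ with the following properties for every $j$. The restriction $\mathbf x_{B_j}$ is uniform among the assignments that pass group $j$. Each single bit outside $B_j$ is uniform and independent of $\mathbf x_{B_j}$.*

*Proof.* Share a satisfying assignment uniformly at random. For each clause, choose its edge bits uniformly among those that pass all ten tests. Such bits exist because $\sum_\pi c_\pi(s)=0$. Flipping the three edge bits of a triangle of parties preserves this law.

Let group $j$ belong to party $\pi$. The shares in $B_j$, together with any one further share, include at most four shares of each variable. They are therefore independent and uniform. Given all the shares, flips of triangles through $\pi$ show that the edge bits in $B_j$ are uniform subject to the tests of the group. This proves the claims about $\mathbf x_{B_j}$ and about a further share.

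An edge bit outside $B_j$ lies in a triangle disjoint from $B_j$. Flipping that triangle proves the remaining claim. □

*Proof of Theorem 4.1.* Let $h=(j,a)$, where $j$ is a uniform group and $a$ is a uniform assignment to $B_j$ that passes it. Under $q_0$, set $\mathbf x_{B_j}=a$ and draw the other bits uniformly. Let $\mathcal Q$ contain all laws with the same marginals on $(h,x_i)$ as $q_0$, for every $i$.

For each $g\in\{\pm1\}^m$ with $\sum_ig_i=0$, introduce a label $\sigma g_j$. Give these labels equal weights. The signed instance is specified by exact marginals on a star with center $(\sigma,h)$. For fixed $m$ and large $M$ its size is $N=2^{O(M/m)}$, with an absolute constant in the exponent.

Suppose the formula is satisfiable. Draw $\mathbf x$ from Lemma 4.3, draw $j$ uniformly and independently, and set $a=\mathbf x_{B_j}$. This law is in $\mathcal Q$. Since each $g$ is balanced, every predictor has mean score zero under it.

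Suppose instead that every assignment violates at least $\gamma_0M$ clauses. Put $\gamma=\gamma_0/20$ and $d=\lceil\gamma m\rceil\le m/2$. Every $\mathbf x$ fails at least $d$ groups. Choose a set $J=J(\mathbf x)$ of exactly $d$ of them, and define

$$W=\sum_{i\in J}g_i,\qquad\bar f'_g(\mathbf x)=-\mathrm{sign}(W).$$

Under any law in $\mathcal Q$, the true group lies outside $J$. By symmetry, the score is the same for all $j\notin J$. Since $\sum_{j\notin J}g_j=-W$, this common value is

$$\alpha=\frac{\mathbb E_g|W|}{m-d}.$$

We have $\mathbb E[W^2]=d(m-d)/(m-1)\ge d/2$. Also $\mathbb E[W^4]\le3d^2$, since sampling without replacement does not increase the mean of a convex function of the sum (Hoeffding, 1963, Theorem 4). Hölder's inequality gives $\mathbb E|W|\ge\sqrt d/5$. Thus $\alpha\ge\frac15\sqrt{\gamma/m}$.

Take $m$ to be the largest multiple of ten with $\frac15\sqrt{\gamma/m}\ge24\epsilon$, so that $m=\Theta(1/\epsilon^2)$. By Lemma 4.2, the mean score of an $\epsilon$-optimal algorithm under $q_0$ is at most $6\epsilon$ in the first case and at least $18\epsilon$ in the second. We can sample from $q_0$, so $O(1/\epsilon^2)$ runs distinguish the cases. The total time is $2^{O(\kappa M+M/m)}$, which contradicts Gap-ETH for small $\kappa$ and $\epsilon$. □

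## 5. Online Prediction

A *hidden chain instance* has states $h_t$, observations $x_t$ and binary tags $z_t$. It specifies the exact marginals of $(h_t,h_{t+1})$, $(h_t,x_t)$ and $(h_t,z_t)$ for every $t$. Only the tags carry weight. The graph is a tree, so Theorem 3.3 applies.

An *online* predictor must predict $z_t$ from $x_1,\dots,x_t$. Let $\mathcal{DCC}_{\rm on}$ be the minimax risk over such predictors. Coin flipping shows that it is at most $1/2$.

**Theorem 5.1.** *For every fixed $0<\delta<1/2$, it is PSPACE-hard to distinguish hidden chain instances with $\mathcal{DCC}_{\rm on}\le\delta$ from those with $\mathcal{DCC}_{\rm on}=1/2$.*

*Moreover, fix $\epsilon<1/12$. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial time randomized online algorithm has worst case error at most $\mathcal{DCC}_{\rm on}+\epsilon$ on all hidden chain instances.*

In the reduction, the adversary plays the prover of an interactive proof, and the tags are the verifier's coins. There are two obstacles. First, the adversary controls the coins as well, so the proof must remain sound when almost all of them are fixed. Second, the marginals must not depend on the prover's messages, which we cannot compute. We address these in turn.

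We work in $\mathbb F=\mathbb F_{2^{L+1}}$, with $L$ chosen later. A *coin* is a field element whose leading bit is one, so it has $L$ free bits.

### 5.1. A Protocol That Tolerates Fixed Coins

Let $\Psi$ be a quantified 3-CNF formula. Deciding its truth is PSPACE-complete. The arithmetization of Shamir (1992) and Shen (1992) gives multivariate polynomials $P_0,\dots,P_s$ over $\mathbb F$, of degree at most $d$, where $s$ and $d$ are polynomial in $|\Psi|$ and do not depend on $L$. They have three properties:

- $P_0$ is the constant truth value of $\Psi$.
- $P_s$ can be evaluated in polynomial time.
- For $i<s$, the value $P_i(u)$ is efficiently computable from $u$ and the values of $P_{i+1}$ at two points. These points are obtained by setting one known coordinate of $u$ to 0 and to 1.

**Lemma 5.2.** *For any $n\le2^L$ there is an $n$-round protocol in which each round is a prover message followed by a coin. Acceptance is decided from the transcript in time $\mathrm{poly}(|\Psi|,n,L)$, and the following hold.*

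*(a) If $\Psi$ is true, a deterministic prover is accepted for every sequence of coins.*

*(b) If $\Psi$ is false, the transcript preceding each coin determines a list of at most $2nds$ values. In every accepted transcript, fewer than $s$ coins lie outside their lists.*

*Proof.* The verifier stores claims of the form $P_i(u)=b$, and never discards any. We call $i$ the depth of such a claim. The initial claim is $P_0(0)=1$.

In each round it does the following for all $i<s$ simultaneously. It collects the at most $2n$ points needed for the stored claims of depth $i$. It interpolates a curve $\Gamma_i$ of degree less than $2n$ through them, at fixed parameter values, using the zero curve if there are none. The prover sends a univariate polynomial $G_i$ of degree at most $2nd$. The verifier checks that the values of $G_i$ at those parameters, taken as values of $P_{i+1}$, imply all the claims of depth $i$.

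After the coin $c$, the verifier adds the claim $P_{i+1}(\Gamma_i(c))=G_i(c)$ for each $i<s$. At the end it checks all claims of depth $s$ directly.

For (a), the prover sends $G_i=P_{i+1}\circ\Gamma_i$.

For (b), the list consists of the roots of those polynomials $G_i-P_{i+1}\circ\Gamma_i$ that are nonzero. Consider a round of an accepted transcript, and let $i$ be the greatest depth of a false claim at its start. Then $i<s$, and $G_i\ne P_{i+1}\circ\Gamma_i$. If the coin is outside the list, a false claim of depth $i+1$ is added. The greatest false depth starts at zero, never decreases and never reaches $s$. □

### 5.2. Checking Equations with a Small Hidden State

We use the quadratic arithmetic programs of Gennaro et al. (2013). Acceptance by a Boolean circuit can be written as $M$ equations $A_e(w)B_e(w)=C_e(w)$ over $\mathbb F$. Here the three forms are affine, and $w$ lists the input and gate values. The system includes the equations $w_i^2=w_i$.

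Choose distinct points $\theta_1,\dots,\theta_M$ with leading bit zero, and let $Z(X)=\prod_e(X-\theta_e)$. Let $A_w,B_w,C_w$ be the polynomials of degree less than $M$ whose values at $\theta_e$ are $A_e(w),B_e(w),C_e(w)$. For a *mask* $a\in\mathbb F^3$ and a polynomial $D=\sum_{i=0}^MD_iX^i$, put

$$U_1=A_w+a_1Z,\qquad U_2=B_w+a_2Z,\qquad U_3=C_w+(a_3+D)Z.$$

We need three facts.

1. If $w$ violates an equation, then $U_1U_2-U_3$ is nonzero at the corresponding $\theta_e$. It therefore has at most $2M$ roots, whatever $a$ and $D$ are.
2. If $w$ satisfies the system, then $D=(U_1U_2-C_w)/Z-a_3$ is a polynomial of degree at most $M$ that makes $U_1U_2=U_3$. Only $D_0$ depends on $a_3$.
3. For a fixed coin $c$, the vector $(U_1(c),U_2(c),U_3(c))$ is affine in $(a,w,D)$. It can be accumulated in a *register* in $\mathbb F^3$ as these values arrive. The mask entries and $D_0$ enter with coefficient $Z(c)\ne0$.

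### 5.3. The Instance

Let $K=\lceil3/\delta\rceil$ and $R=Ks$. Take a complete $R$-ary tree with $K$ levels of nodes, and traverse it depth first. Each node $v$ has a coin $c_v$, which is chosen in secret on entering $v$ and announced on leaving it.

For each level below it, $v$ owns one run of the protocol in Lemma 5.2. The coins of this run are those of the descendants of $v$ on that level, in order. Each run thus has at least $R$ rounds. The *system of $v$* states that all its runs are accepted. A leaf has the trivial system $0\cdot0=0$.

To *split* a value is to write it as two consecutive symbols in $\mathbb F$ whose sum is that value. The traversal produces a stream of symbols. On entering $v$, its mask appears as one symbol in $\mathbb F^3$. On leaving $v$, the following appear in order:

1. the gate values of its system, and then its coefficients $D_M,\dots,D_1$, all split;
2. its coefficient $D_0$;
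3. the messages that precede $c_v$ in the runs of its ancestors, with each bit split;
4. the $L$ bits of $c_v$.

Every symbol other than a coin bit belongs to one node. A message belongs to the owner of its run.

The hidden state stores the coins of the nodes on the current root path, together with their registers. The register of $v$ evaluates the polynomials of its system at $c_v$. It is created when the mask is added, and discarded after $D_0$.

Each symbol takes three time steps. In the first, it is loaded into the state and the observation is blank. In the second, it is observed. In the third, the registers are updated, the symbol is erased, and the observation is blank.

When the symbol is a coin bit $b$, the tag of its first step is $(-1)^b$. If the bit belongs to $c_v$, this tag has weight $\lambda(v)/(KL)$, where $\lambda(v)$ is the fraction of leaves in the subtree of $v$. These weights sum to one. All other tags are constant and have weight zero.

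Define a law $q_0$ as follows. All coins, masks and summands are independent and uniform. Each $D_0$ is the unique value that makes $U_1(c_v)U_2(c_v)=U_3(c_v)$. The instance consists of the marginals of $q_0$. Let $\mathcal Q$ be the set of laws with these marginals.

Every system has at most $M_{\max}=\mathrm{poly}(|\Psi|,L)$ equations, since $K$ is constant. We can therefore choose $L=O(\log|\Psi|)$ such that

$$2KR^Kds+2M_{\max}\le2^{L/K}.\tag{5}$$

There are $|\mathbb F|^{O(K)}$ states, which is polynomial in $|\Psi|$. Under $q_0$ they form a Markov chain with explicit transitions. The marginals are thus computable in polynomial time.

### 5.4. Analysis

**Lemma 5.3.** *If $\Psi$ is true, there is $q_*\in\mathcal Q$ under which every weighted tag is uniform given the observations up to its time.*

*Proof.* Draw the coins and masks independently and uniformly. Use the honest messages and gate values, take $D$ from Fact 2, and split values uniformly at random. Each symbol other than a coin bit depends only on coins already announced, on masks and on splitting randomness. Every coin bit is therefore uniform given the preceding stream.

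It remains to compare the marginals. Define the *configuration* at a symbol to consist of the stored coins, the registers before the update, and the symbol. Each pair of consecutive states is a function of one configuration, and observations and tags are functions of states. So it suffices to show that each configuration has the same law under $q_*$ and $q_0$.

Condition on all the coins. We claim that, under both laws, the registers are independent and uniform, and that a current mask or summand is uniform and independent of them. This is enough, because a coin bit or a coefficient $D_0$ is the same function of the stored coins and registers under both laws.

Given the coins, symbols that belong to different nodes are independent, and the register of $v$ depends only on the symbols of $v$. We may thus consider one node. Its mask is uniform, and it has no register before the mask. For later positions, expose its randomness in four stages:

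1. the summands of $w$;
2. $a_1$ and $a_2$;
3. the summands of $D_M,\dots,D_1$;
4. $a_3$.

Any single summand is uniform given the earlier stages. The first two register coordinates are $a_1Z(c_v)$ and $a_2Z(c_v)$, plus functions of stage 1. The third is $a_3Z(c_v)$ plus a function of stages 1 and 3. By Fact 2, $a_3$ is independent of the first three stages. Hence the register, together with the current summand if there is one, is uniform. The same argument applies to $q_0$. □

**Lemma 5.4.** *If $\Psi$ is false, a deterministic online predictor has loss at most $3/K$ almost surely under every law in $\mathcal Q$.*

*Proof.* Under such a law, every pair of consecutive states is possible under $q_0$. It follows that the coins are stored and announced correctly, the registers are updated correctly, and $U_1(c_v)U_2(c_v)=U_3(c_v)$ at every node.

Just before $c_v$ is announced, the predictor forms a set of candidates. It includes the list of Lemma 5.2(b) from each ancestor's run, using the empty list if the messages so far are malformed. If the observed values violate the system of $v$, it also includes the roots of $U_1U_2-U_3$. By Fact 1 and Eq. (5), there are at most $2^{L/K}$ candidates.

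The predictor guesses each bit by a majority vote among the candidates that agree with the earlier bits, and arbitrarily if none remain. Each mistake removes at least half of these candidates. If $c_v$ is a candidate, it thus makes at most $L/K$ mistakes. All such nodes together contribute loss at most $1/K$.

Call $v$ *missed* if $c_v$ is not a candidate. The system of a missed node is satisfied, since otherwise $c_v$ would be one of the included roots. So all its runs are accepted. By Lemma 5.2(b), at most a fraction $s/R=1/K$ of its descendants on each level are missed.

Consider the missed nodes that have no missed ancestor. Their subtrees are disjoint, so their values of $\lambda$ sum to at most one, and their own bits have total weight at most $1/K$. Below such a node $v$ there are fewer than $K$ levels, each of weight $\lambda(v)/K$. Its missed descendants therefore have weight at most $\lambda(v)/K$, and these sum to at most $1/K$. Adding the three contributions proves the lemma. □

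*Proof of Theorem 5.1.* Lemmas 5.3 and 5.4 give the first statement.

For the second, pass to the signed instance of Section 4.1, by storing $\sigma$ in every state and multiplying the tags by it. This is again a hidden chain instance. Apply Lemma 4.2 to the class of online predictors.

If $\Psi$ is true, the algorithm's mean score under $q_0$ is at most $6\epsilon$. If $\Psi$ is false, the predictor of Lemma 5.4 has score in $[1-2\delta,1]$, so the algorithm's mean score is at least $1-4\delta-6\epsilon$. For $\epsilon<1/12$ and small enough $\delta$, these bounds are separated by a constant. Since $q_0$ can be sampled efficiently, a constant number of runs decides $\Psi$ with bounded error. □

## 6. Relaxing the Treewidth Assumption

We return to offline prediction, and treat two settings that arise for images.

**Averaged statistics on planar graphs.** Let the variables be the vertices of a planar graph with edge set $E$, such as a pixel grid with one observation attached to each label. Suppose each statistic is an average $\phi_i=\frac1{|E|}\sum_{e\in E}\psi_{i,e}$, where $\psi_{i,e}\in[0,1]$ depends on the endpoints of $e$. Let $\mathcal P_\eta$ contain the laws with $|\mathbb E[\phi_i]-\mu_i|\le\eta$ for all $i$.

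**Theorem 6.1.** *In this setting, suppose $\mathcal P_0$ is nonempty and $\epsilon,\eta\in(0,1]$. A randomized predictor within a factor $1+\epsilon$ of minimax over $\mathcal P_\eta$ can be learned and evaluated in time $N^{O(1/(\epsilon^3\eta))}$.*

*Proof.* Let $V(\eta)$ be the minimax risk, which equals the largest Bayes risk in $\mathcal P_\eta$. The Bayes risk is concave in the distribution, so $V$ is concave. Since $V(0)\ge0$, we get $V(\eta+\zeta)\le(1+\zeta/\eta)V(\eta)$ for $\zeta\ge0$.

Put $B=\lceil3/(\epsilon\eta)\rceil$. In polynomial time, one can delete at most $|E|/B$ edges of a planar graph and find a tree decomposition of width $O(B)$ for the remainder (Baker, 1994; Bodlaender, 1998). Drop the corresponding terms to obtain statistics $\phi_i'$. Let $\mathcal P'$ be defined by

$$\mu_i-\eta-1/B\le\mathbb E[\phi_i']\le\mu_i+\eta.$$

Then $\mathcal P_\eta\subseteq\mathcal P'\subseteq\mathcal P_{\eta+1/B}$. Apply Theorem 3.3 to $\mathcal P'$ with accuracy $\epsilon/3$. The resulting worst case error is at most $(1+\epsilon/3)^2V(\eta)\le(1+\epsilon)V(\eta)$. □

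**Binary labels on arbitrary graphs.** Now suppose the labels are binary, each has its own feature $x_t$, and every statistic has the form

$$\phi_i=\sum_t\psi_{i,t}(x_t,y_t)+\sum_{s,t}c_{i,st}\,\mathcal I[y_s\ne y_t],\qquad c_{i,st}\ge0.\tag{6}$$

This allows exact feature–label marginals, together with upper bounds on how often neighboring labels disagree.

**Theorem 6.2.** *For binary labels and statistics as in Eq. (6), $\mathcal{DCC}=\mathcal{DCC}_2$. An exactly minimax randomized predictor can be learned and evaluated in polynomial time, on any graph.*

*Proof.* Given $\beta$, put $b_t=\beta_t(1)$ and draw $\theta$ uniformly from $(0,\frac12]$. Set

$$y_t^1=\mathcal I[b_t\ge\theta],\qquad y_t^2=\mathcal I[b_t\ge\theta+\tfrac12].$$

A uniformly chosen replica has node marginals $b_t$. Its labels $s$ and $t$ differ with probability $|b_s-b_t|\le\mathbb P_\beta[y_s\ne y_t]$. The two replicas differ at $t$ with probability $2\min(b_t,1-b_t)$. So Eq. (3) holds with $\rho=1$, and Theorem 2.2 applies.

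To separate Eq. (2), note that $\nu$ also has the form of Eq. (6). Replacing the replicas by their coordinatewise maximum and minimum preserves the unary terms and $H$, and does not increase the sum of the cut terms. We may therefore assume $\mathbf y^1\ge\mathbf y^2$.

After minimizing over $x_t$, the unary cost is a function on the three points $00,10,11$, and so it is affine in $(y_t^1,y_t^2)$. The problem is then a minimum cut, with infinite arcs enforcing the order, as in Ishikawa (2003). Separation for Eq. (4) is also a minimum cut. □

## 7. Related Work

The closest work is that of Eban et al. (2014). We take from it the minimax formulation, and the idea of treating the dual constraints as a MAP problem. Razaviyayn et al. (2015) give a randomized factor 2 rule for a binary label, which is efficient for pairwise marginals under a separability condition. Minimax risk classifiers (Mazuelas et al., 2023) optimize the zero-one loss directly, with constraints that range over inputs and subsets of classes. De Oliveira et al. (2026) characterize robust decisions from separate sources about an explicitly listed state. Wald and Globerson (2017) allow structured labels with tree marginals, and bound the conditional probability of a given labeling. None of these works provides an efficient minimax predictor for structured outputs from marginals alone.

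Adversarial graphical models (Fathony et al., 2018) and max-min margin Markov networks (Nowak-Vila et al., 2020) solve a game for each input, and Eq. (4) is a game of that kind. They train on complete examples. Eq. (2) removes this requirement by controlling the games at all inputs at once.

Sampling to sparsify a mixed strategy or a posterior appears in Lipton et al. (2003) and Cheng et al. (2015). The binary case of Lemma 3.1 resembles classical bounds for nearest neighbor rules (Devroye et al., 1996). Grouping clauses is the standard route to tight exponents under Gap-ETH (e.g., Manurangsi, 2020).

Robust filtering has been studied under other descriptions of uncertainty (No and Weissman, 2013; Cohen, 2016). PSPACE-hardness under partial observation goes back to Papadimitriou and Tsitsiklis (1987), where the transition law is fixed. In our problem the adversary also controls the conditional law of every coin. The use of a small secret state to check a long stream follows the idea of one-way space-bounded proof systems (Condon, 1993). The polynomial identity and the masks of Section 5.2 are due to Gennaro et al. (2013).

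## 8. Discussion

Local statistics of bounded treewidth suffice to compute a nearly minimax structured predictor, without independence assumptions and without complete examples. The replica argument needs the whole input to be visible. Theorem 5.1 shows that this requirement cannot be removed, unless PSPACE equals BPP.

The results have several limits. The predictors are randomized, and the guarantees are for the weighted Hamming loss. With many tags, only the first few levels of the hierarchy are likely to be practical, and we have not evaluated them empirically. We proved a matching lower bound on the exponent only for trees. The online reduction uses many states, position-dependent marginals and nonuniform weights, so it leaves open the case of a small stationary chain.

It would also be interesting to treat losses such as edit distance. For these the best prediction against a set of replicas is no longer local, and the separation problem needs a different idea.
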